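# A Sharp Triangle Scaling Threshold for the Accelerated Bregman Augmented Lagrangian Method

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when the accelerated Bregman augmented Lagrangian method (acc-BALM) of Yan and He has a dimension-free convergence guarantee. Let the kernel be a sum of copies of a $C^2$ function with positive definite Hessian. Let $\kappa\in[1,\infty]$ be its best triangle scaling constant, and let $G$ be the constant used by the method. The known analysis requires $G\ge\kappa$. For nondecreasing proximal parameters with $\eta_{k+1}/\eta_k\to1$, we show that the exact threshold is $G=\kappa/2$. If $G\ge\kappa/2$, the primal and dual errors are $O\big(1/(\sum_{k<T}\sqrt{\eta_k})^2\big)$, with no logarithmic factor. If $G<\kappa/2$, the dual error can be exponentially large in $T$ on linear programs of growing dimension, although the initial Bregman distance to a solution stays bounded. For the Kullback–Leibler divergence and $\eta_k=\eta(k+1)^p$, $p\ge0$, one linear program with two constraints over a simplex defeats every $G$. From an open set of starting points, the dual values tend to $-\infty$ and the averaged primal iterates converge to an infeasible point.

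## 1 Introduction

This paper concerns the linearly constrained convex programs
$$\min_{x\in\mathcal X}\ f(x)\quad\text{s.t. } Ax=b,\qquad\qquad \min_{x\in\mathcal X}\ f(x)\quad\text{s.t. } Ax\le b. \tag{1}$$
Write $L(x,\lambda)=f(x)+\lambda^\top(Ax-b)$ and $d(\lambda)=\inf_{x\in\mathcal X}L(x,\lambda)$. The multiplier set $\Lambda$ is the whole space for equalities and the nonnegative orthant for inequalities.

The Bregman augmented Lagrangian method (BALM) maximizes $d$ by proximal steps in the divergence $D_h(\lambda,\lambda')=h(\lambda)-h(\lambda')-\nabla h(\lambda')^\top(\lambda-\lambda')$ of a kernel $h$ [2]. With proximal parameters $\eta_k>0$, its dual error after $T$ steps is at most $D_h(\lambda^*,\lambda_0)/\sum_{k<T}\eta_k$ [3].

Yan and He [1] introduced the accelerated version acc-BALM. Given $G>0$ and $v_0=\lambda_0$, it sets $w_k=\eta_k/(G\theta_k)$ and iterates
$$\begin{aligned}
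&y_k=(1-\theta_k)\lambda_k+\theta_kv_k,\\
&(x_{k+1},\lambda_{k+1})=\text{a saddle point of } L(x,\lambda)-D_h(\lambda,y_k)/\eta_k \text{ on }\mathcal X\times\Lambda,\\
&g_k=(\nabla h(\lambda_{k+1})-\nabla h(y_k))/\eta_k,\\
&v_{k+1}=\arg\max_{\lambda\in\Lambda}\Big\{\sum\nolimits_{j\le k}w_jg_j^\top\lambda-D_h(\lambda,\lambda_0)\Big\}.
\end{aligned}\tag{2}$$
The primal output is $\tilde x_T=\sum_{k<T}w_kx_{k+1}/\sum_{k<T}w_k$. The *standard momentum* is defined by
$$\theta_0=1,\qquad S_k:=\sum\nolimits_{j\le k}\eta_j/\theta_j=\eta_k/\theta_k^2, \tag{3}$$
and we use it unless stated otherwise. The analysis in [1] assumes the *triangle scaling property*
$$D_h\big((1-\theta)\lambda+\theta\lambda',\,(1-\theta)\lambda+\theta\lambda''\big)\le G\theta^2D_h(\lambda',\lambda'') \tag{4}$$
for all $\lambda,\lambda',\lambda''\in\operatorname{int}\Lambda$ and $\theta\in[0,1]$. For constant $\eta_k$ it gives the dual rate $O(1/T^2)$ and the primal rate $O(\ln T/T^2)$.

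Property (4) fails for the Kullback–Leibler (KL) divergence, which underlies the exponential multiplier method [4]. The experiments in [1] nevertheless use this divergence with $G=1$, and the authors observe acceleration whichever positive $G$ they choose. One may therefore suspect that (4) is needed only by the proof. We show that it can be relaxed by a factor of two and no further.

**Our contributions.** Let $\kappa$ be the least constant for which (4) holds, with $\kappa=\infty$ if there is none. We consider sums of copies of a $C^2$ function with positive definite Hessian.

1. First, for $G\ge\kappa/2$ and arbitrary $\eta_k>0$, we prove accelerated primal and dual rates, without the logarithmic factor of [1] (Theorem 1).

2. Second, for every such kernel and every $G<\kappa/2$, we construct linear programs on which the method is unstable (Theorem 2). This is our main result. It assumes that $\eta_k$ is nondecreasing and $\eta_{k+1}/\eta_k\to1$. For constant $\eta_k$, the initial distance is $O(1)$ and the dual error is $\Omega(m/T^2)$, where the dimension $m$ can be anywhere between $CT$ and $e^{cT}$. Consequently, some choice of $G$ has a dimension-free guarantee if and only if the kernel has the triangle scaling property.

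3. Third, for the KL divergence we give one linear program, with two constraints over a simplex with four vertices, on which acc-BALM diverges (Theorem 3). It does so from $\lambda_0=(1,1)$ with $G=\eta_k=1$. It also does so from an open set of starting points for every $G$ and every schedule $\eta_k=\eta(k+1)^p$, $p\ge0$.

**Related work.** Triangle scaling was developed as a sufficient condition for accelerating Bregman gradient methods by Hanzely, Richtárik and Xiao [5]; see also [6]. Yang and Toh [7] use a related sufficient condition for an inexact inertial Bregman proximal point method.

On the negative side, Dragomir, Taylor, d'Aspremont and Bolte [8] prove that $O(1/T)$ is optimal for Bregman gradient methods, using a kernel constructed together with the objective. Aguirre and Ostrovskii [9] rule out acceleration for objectives that are smooth relative to the entropy. Those results cover whole classes of gradient methods. Our lower bound concerns only the proximal scheme (2), but it applies to each given kernel, locates the exact threshold, and shows growth of the error. We know of no earlier necessity result for (4).

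The positive result refines the estimate-function proof of [1]. Its factor of two is the one in Güler's second method [10], which is (2) with the Euclidean kernel, equality constraints and $G=1/2$. Reading the primal bound directly from the estimate function follows Nesterov [11]; see [12] for the classical augmented Lagrangian. Prescribing a trajectory and then interpolating a convex function is the approach of performance estimation [13].

Section 2 fixes the assumptions. Sections 3 and 4 treat the two sides of the threshold, and Section 5 gives the small linear program.

## 2 Preliminaries: kernels, parameters and triangle scaling

Throughout, $f$ and $\mathcal X$ are closed and convex, $L$ has a saddle point $(x^*,\lambda^*)$, and the subproblems in (2) are solvable. All our examples have these properties.

**Assumption 1.** Let $\Omega$ be $\mathbb R^r$ for equality constraints and $(0,\infty)^r$ for inequality constraints. The function $\varphi$ is closed and convex, and $\Omega$ is the interior of its domain. On $\Omega$ it is $C^2$ with $\nabla^2\varphi\succ0$. A multiplier consists of $m$ blocks $\lambda^{(i)}\in\mathbb R^r$, and $h(\lambda)=\sum_{i=1}^m\varphi(\lambda^{(i)})$.

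The case $r=1$ gives separable kernels, and $m=1$ gives a general nonseparable kernel. *Dimension-free* means independent of $m$. Define
$$\kappa=\inf\{K:\ \nabla^2\varphi(a)\preceq K\,\nabla^2\varphi(a')\ \text{ for all }a,a'\in\Omega\}.$$
For $r=1$ this is $\sup\varphi''/\inf\varphi''$. If $\kappa<\infty$, then $\nabla h$ is Lipschitz and extends continuously to $\Lambda$. The next observation is close to [5, Proposition 1].

**Lemma 1.** Property (4) holds if and only if $G\ge\kappa$.

*Proof.* Taylor's formula gives
$$D_h(\lambda+u,\lambda)=\int_0^1(1-t)\,u^\top\nabla^2h(\lambda+tu)\,u\,dt. \tag{5}$$
Applying it to both sides of (4) proves sufficiency. Conversely, put $\lambda'=\lambda''+tu$ in (4), divide by $t^2\theta^2$, and let $t\to0$ and then $\theta\to0$. This yields $\nabla^2h(\lambda)\preceq G\nabla^2h(\lambda'')$. ∎

The standard momentum satisfies $S_{k-1}=(1-\theta_k)S_k$, with $S_{-1}=0$. By [1, Section 5.2],
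$$\tfrac14\Big(\sum\nolimits_{j\le k}\sqrt{\eta_j}\Big)^2\le S_k\le\Big(\sum\nolimits_{j\le k}\sqrt{\eta_j}\Big)^2. \tag{6}$$
Our lower bound allows more general parameters.

**Assumption 2.** The sequences $\eta_k$ and $\eta_k/\theta_k$ are nondecreasing, $\theta_k\in(0,1]$, and
$$\theta_k\to0,\qquad \theta_{k+1}/\theta_k\to1,\qquad \eta_{k+1}/\eta_k\to1.$$

By (3) and (6), the standard momentum satisfies Assumption 2 whenever $\eta_k$ is nondecreasing and $\eta_{k+1}/\eta_k\to1$. This includes the schedules $\eta_k=\eta(k+1)^p$, $p\ge0$, studied in [1]. For such $\eta_k$, the choice $\theta_k=\gamma/(k+\gamma)$ is also allowed for every $\gamma>0$.

## 3 Convergence of acc-BALM for $G\ge\kappa/2$

In this section we replace (4) by the following inequality.

**Lemma 2.** Suppose $\kappa<\infty$. Let $y,y^+,v,\lambda\in\Lambda$, $t>0$ and $p=\nabla h(y^+)-\nabla h(y)$. Then
$$t\,p^\top(\lambda-v)\le t^2p^\top(y^+-y)+\tfrac\kappa2D_h(\lambda,v).$$

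*Proof.* By continuity we may assume that all four points are interior. Let $\bar H$ be the average of $\nabla^2h$ over $[y,y^+]$, so that $p=\bar H(y^+-y)$. Young's inequality gives
$$t\,p^\top(\lambda-v)\le t^2p^\top(y^+-y)+\tfrac14(\lambda-v)^\top\bar H(\lambda-v). \tag{7}$$
Since $\bar H\preceq\kappa\nabla^2h$ at every interior point, (5) bounds the last term by $\frac\kappa2D_h(\lambda,v)$. ∎

**Theorem 1.** Under Assumption 1, let $G\ge\kappa/2$, let $\eta_k>0$ be arbitrary, and use the standard momentum. Then
$$L(\tilde x_T,\lambda)-d(\lambda_T)\le\frac{G\,D_h(\lambda,\lambda_0)}{S_{T-1}}\qquad\text{for all }\lambda\in\Lambda. \tag{8}$$
In particular, $d(\lambda^*)-d(\lambda_T)\le GD_h(\lambda^*,\lambda_0)/S_{T-1}$. Let $V_T$ denote $\|A\tilde x_T-b\|_2$ for equalities and $\|[A\tilde x_T-b]_+\|_2$ for inequalities, and put $\rho_*=2\|\lambda^*\|_2+1$. Then
$$\max\{|f(\tilde x_T)-f(x^*)|,\ V_T\}\le\frac{G}{S_{T-1}}\max_{\lambda\in\Lambda,\ \|\lambda\|_2\le\rho_*}D_h(\lambda,\lambda_0). \tag{9}$$

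*Proof.* Put $l_k(\lambda)=d(\lambda_{k+1})+g_k^\top(\lambda-\lambda_{k+1})$. The saddle point conditions in (2) give
$$L(x_{k+1},\lambda_{k+1})=d(\lambda_{k+1}),\qquad (Ax_{k+1}-b-g_k)^\top(\lambda-\lambda_{k+1})\le0\quad(\lambda\in\Lambda).$$
Therefore $d(\lambda)\le L(x_{k+1},\lambda)\le l_k(\lambda)$ on $\Lambda$.

Define $\Phi_k(\lambda)=\sum_{j<k}(\eta_j/\theta_j)\,l_j(\lambda)-GD_h(\lambda,\lambda_0)$. Its maximizer on $\Lambda$ is $v_k$, so $\Phi_k(\lambda)\le\Phi_k(v_k)-GD_h(\lambda,v_k)$. We prove by induction that $\Phi_k(v_k)\le S_{k-1}d(\lambda_k)$, where both sides are read as zero for $k=0$. If this holds for $k$, then
$$\begin{aligned}
\Phi_{k+1}(\lambda)&\le S_{k-1}l_k(\lambda_k)+\frac{\eta_k}{\theta_k}l_k(\lambda)-GD_h(\lambda,v_k)\\
&=S_k\,l_k\big(y_k+\theta_k(\lambda-v_k)\big)-GD_h(\lambda,v_k)\\
&=S_kd(\lambda_{k+1})-\frac{\eta_k}{\theta_k^2}g_k^\top(\lambda_{k+1}-y_k)+\frac{\eta_k}{\theta_k}g_k^\top(\lambda-v_k)-GD_h(\lambda,v_k).
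\end{aligned}$$
By Lemma 2 with $t=1/\theta_k$, the last line is at most $S_kd(\lambda_{k+1})$. This completes the induction.

Convexity in $x$ now gives $S_{T-1}L(\tilde x_T,\lambda)\le\Phi_T(\lambda)+GD_h(\lambda,\lambda_0)$, which proves (8). The dual bound follows from $d(\lambda^*)\le L(\tilde x_T,\lambda^*)$.

Let $E$ be the right side of (9). Maximizing in (8) and using $d(\lambda_T)\le f(x^*)$, we obtain $f(\tilde x_T)-f(x^*)+\rho_*V_T\le E$. The saddle point property gives $f(\tilde x_T)-f(x^*)\ge-\|\lambda^*\|_2V_T$. Hence $(\|\lambda^*\|_2+1)V_T\le E$, and (9) follows. ∎

The corresponding primal bound in [1, Section 6] has the additional factor $1+\sum_{k<T}\theta_k$, which is the source of the logarithm there.

## 4 A lower bound for $G<\kappa/2$

Throughout this section, Assumptions 1 and 2 hold and $G<\kappa/2$. Fix $a,a'\in\Omega$ such that
$$H:=\nabla^2\varphi(a)\not\preceq 2G\,\nabla^2\varphi(a'). \tag{10}$$
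By continuity we may take $a'\ne a$.

The idea of the construction is as follows. A small residual $g_k$ moves the multiplier by about $\eta_k\nabla^2h(y_k)^{-1}g_k$. Through $v_{k+1}$, it moves the next center by a further $\eta_k\nabla^2h(v_k)^{-1}g_k/G$. In a block with $y_k\approx a$ and $v_k\approx a'$, the second move can be more than twice the first.

This overshoot occurs only for small oscillations, and bringing a block into that state uses up slack in the concavity inequalities for $d$. We show that enough small oscillations return more slack than was used. Blocks that start at their optimal values can then be set in motion in growing numbers.

### 4.1 From trajectories to linear programs

The map $\nabla\varphi$ is a diffeomorphism from $\Omega$ onto an open set. Denote its inverse by $\psi$. A *trajectory* is a sequence $g_k\in\mathbb R^r$ together with points of $\Omega$ satisfying $\lambda_0=v_0=a$ and
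$$\begin{gathered}
y_k=(1-\theta_k)\lambda_k+\theta_kv_k,\\
\nabla\varphi(\lambda_{k+1})=\nabla\varphi(y_k)+\eta_kg_k,\qquad \nabla\varphi(v_{k+1})=\nabla\varphi(v_k)+w_kg_k.
\end{gathered}\tag{11}$$
We write $\mu_k=\lambda_{k+1}$ for the point produced at step $k$.

**Lemma 3.** Stack $m$ trajectories into vectors $g_k,\mu_k\in\mathbb R^{mr}$. Suppose that $\mu_*\in\Omega^m$, $\varepsilon_0,\dots,\varepsilon_{T-1}\ge0$ and $\varepsilon_*=0$ satisfy
$$g_k^\top(\mu_j-\mu_k)\ge\varepsilon_k-\varepsilon_j\qquad\text{for }0\le k<T,\quad j\in\{0,\dots,T-1,*\}. \tag{12}$$
Then there is a linear program (1) over the unit simplex of $\mathbb R^{T+1}$ on which (2) follows these trajectories for $T$ steps. The point $\mu_*$ is an optimal multiplier, and $d(\mu_*)-d(\lambda_T)=\varepsilon_{T-1}$.

*Proof.* Let $b=0$ and let $A$ have columns $g_0,\dots,g_{T-1},0$. Give column $g_k$ the cost $-\varepsilon_k-g_k^\top\mu_k$ and the last column the cost $0$. Then
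$$d(\lambda)=\min\Big\{0,\ \min_{k<T}\big[-\varepsilon_k+g_k^\top(\lambda-\mu_k)\big]\Big\}.$$
By (12), $d(\mu_j)=-\varepsilon_j$ for every $j$, and the $j$th piece is active at $\mu_j$. The last vertex is feasible with cost $0=d(\mu_*)$, so it forms a saddle point of $L$ with $\mu_*$.

By induction and (11), vertex $k$ and $\mu_k$ form a saddle point of the $k$th subproblem, and $v_{k+1}$ satisfies its optimality condition. Strict convexity of $h$ on $\Omega^m$ makes $\lambda_{k+1}$ and $v_{k+1}$ unique. ∎

### 4.2 Cells

Inversion reverses the semidefinite order, so (10) gives a vector $q$ with $q^\top\nabla^2\varphi(a')^{-1}q>2G\,q^\top H^{-1}q$. Put
$$\xi=\nabla\varphi(a')-\nabla\varphi(a),\qquad a_\pm=\psi(\nabla\varphi(a')\pm q),$$
$$\alpha=G\,q^\top H^{-1}q,\qquad \omega=\tfrac12q^\top(a_+-a_-).$$
We have $\xi^\top(a'-a)>0$. As $q$ is scaled to zero, $\omega=q^\top\nabla^2\varphi(a')^{-1}q+o(\|q\|^2)$. We may therefore fix $q$ so small that $a_\pm$ exist and
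$$\omega>2\alpha,\qquad \xi^\top(a_\pm-a)>0. \tag{13}$$
Let $C_0=G\,\xi^\top H^{-1}\xi$. Choose an integer $N$ with $N(\omega-2\alpha)\ge2C_0+3$, and put $\ell=2N+2$.

For signs $s\in\{-1,1\}^N$, define
$$u_0=\xi,\qquad u_{2\nu-1}=s_\nu q,\quad u_{2\nu}=-s_\nu q\quad(1\le\nu\le N),\qquad u_{\ell-1}=-\xi.$$
For $0\le i<\ell$, let $\bar v_i=\psi(\nabla\varphi(a)+\sum_{j<i}u_j)$. Thus $\bar v_0=a$, and $\bar v_i=a'$ for odd $i$, while $\bar v_{2\nu}$ is $a_+$ or $a_-$ according to $s_\nu$.

The *cell* with starting time $n$ and signs $s$ is the trajectory with the following residuals:

- $g_k=0$ for $k<n$ and for $k\ge n+\ell$;
- $g_{n+i}=u_i/w_{n+i}$ for $0\le i\le\ell-2$;
- $g_k=(\nabla\varphi(y_k)-\nabla\varphi(v_k))/(w_k-\eta_k)$ for $k=n+\ell-1$.

The last choice makes $\lambda_{n+\ell}=v_{n+\ell}$. A cell is therefore stationary both before and after its $\ell$ active steps. We assign it the target $\mu_*=a$, so it contributes nothing to $D_h(\mu_*,\lambda_0)$.

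To describe its rescaled positions, set $z_i=0$ for $i<0$, set $z_i=z_{\ell-1}$ for $i\ge\ell$, and let
$$z_i-z_{i-1}=\bar v_i-a+GH^{-1}u_i\qquad(0\le i<\ell). \tag{14}$$

**Lemma 4.** Cells exist for all large $n$. For $k=n+i$ with $0\le i<\ell$,
$$g_k^\top(\mu_j-\mu_k)=\frac{\theta_k}{w_k}\Big(u_i^\top(z_{j-n}-z_i)+o(1)\Big)\qquad(n\to\infty),$$
uniformly in $s$, $i$ and $j$. For $j=*$, read $z_{j-n}$ as $0$.

*Proof.* We use induction over the $\ell$ active steps, during which $\theta_k/\theta_n\to1$. Suppose $\lambda_k=a+\theta_nz_{i-1}+o(\theta_n)$ and $v_k=\bar v_i$. Then
$$y_k=\lambda_k+\theta_n(\bar v_i-a)+o(\theta_n).$$
We have $w_kg_k\to u_i$. This includes the last step, because $y_k\to a$ and $\eta_k/w_k=G\theta_k\to0$. Hence $\eta_kg_k=G\theta_nu_i+o(\theta_n)$.

The map $\psi$ is $C^1$ near $\nabla\varphi(a)$, with derivative $H^{-1}$ there. So $\lambda_{k+1}$ exists and equals
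$$y_k+G\theta_nH^{-1}u_i+o(\theta_n)=a+\theta_nz_i+o(\theta_n).$$
Multiplying the expansions of $g_k$ and $\mu_j-\mu_k$ proves the formula. It is uniform because there are finitely many sign vectors and each cell occupies at most $\ell+1$ positions. ∎

Let $\mathbb E$ denote the average over $s$. The next lemma is where the constant $2$ in the threshold enters.

**Lemma 5.** For every integer $\tau\ne0$,
$$\sum_{i=0}^{\ell-1}\mathbb E\big[u_i^\top(z_{i+\tau}-z_i)\big]\ge3.$$

*Proof.* Only the increments (14) with $i=2\nu-1$ and $i=2\nu$ depend on $s_\nu$. By independence of the signs,
$$\mathbb E\big[s_\nu q^\top z_{2\nu-1+t}\big]=F(t):=\begin{cases}0,&t<0,\\ \alpha,&t=0,\\ \omega,&t>0.\end{cases}$$
The terms $i=2\nu-1$ and $i=2\nu$ therefore contribute
$$[F(\tau)-F(0)]-[F(\tau+1)-F(1)]=\begin{cases}\omega-2\alpha,&\tau=-1,\\ \omega-\alpha,&\tau\ne-1,0.\end{cases}$$
Together, the $N$ pairs contribute at least $N(\omega-2\alpha)$.

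Put $Z_i=\mathbb E[\xi^\top z_i]$. The remaining terms, $i=0$ and $i=\ell-1$, contribute
$$(Z_\tau-Z_0)+(Z_{\ell-1}-Z_{\ell-1+\tau}).$$
We have $Z_0=C_0$. By (13) and (14), every increment $Z_i-Z_{i-1}$ is nonnegative, except possibly the one at $i=\ell-1$, which is at least $-C_0$.

If $\tau>0$, the first bracket is at least $-C_0$ and the second vanishes. If $\tau<0$, the first equals $-C_0$ and the second is at least $-C_0$. The whole sum is thus at least $N(\omega-2\alpha)-2C_0\ge3$. ∎

### 4.3 A seed trajectory

Lemma 5 applies once cells of all $\ell$ ages are present. One further trajectory, which we call the *seed*, supplies the slack needed before that time.

**Lemma 6.** For every sufficiently large $K_1$, there are a trajectory, a point $\mu_*\in\Omega$, numbers $\varepsilon_j^0\ge0$ and $\sigma>0$ with the following properties. We have $\varepsilon_*^0=0$, and $g_k=0$ and $\varepsilon_k^0=0$ for $k\ge K_1$. Moreover,
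$$g_k^\top(\mu_j-\mu_k)\ge\varepsilon_k^0-\varepsilon_j^0+\sigma\qquad\text{for }k<K_1\text{ and all }j\ne k,\text{ including }j=*.$$

*Proof.* First take $g_k=\gamma q$ for $k<K_1$, with $\gamma\downarrow0$. Linearizing (11) gives, for $k\le K_1$,
$$\lambda_k=a+\gamma\hat\lambda_kH^{-1}q+o(\gamma),\qquad v_k=a+\gamma(\hat\lambda_k-\zeta_k)H^{-1}q+o(\gamma),$$
where $\hat\lambda_0=\zeta_0=0$ and
$$\hat\lambda_{k+1}-\hat\lambda_k=\eta_k-\theta_k\zeta_k,\qquad \zeta_{k+1}=(1-\theta_k)\zeta_k+\eta_k-w_k.$$
If $\zeta_k<\eta_k/\theta_k$, then $\zeta_{k+1}<\eta_k/\theta_k\le\eta_{k+1}/\theta_{k+1}$. By induction, $\hat\lambda_k$ is strictly increasing. For large $k$ we have $w_k\ge2\eta_k$, and so $\zeta_{k+1}\le\max\{\zeta_k,0\}-\eta_0$. Hence $\zeta_{K_1}<0$ for all large $K_1$.

For small $\gamma$ we conclude that
$$q^\top\lambda_0<q^\top\lambda_1<\dots<q^\top\lambda_{K_1}<q^\top v_{K_1}.$$
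These inequalities survive a small perturbation to $g_k=\gamma_kq$ with $\gamma_0>\dots>\gamma_{K_1-1}>0$. Set $\gamma_k=0$ for $k\ge K_1$. From then on $v_k$ is constant and $\lambda_k$ moves toward it. The numbers $\pi_k=q^\top\mu_k$ are therefore nondecreasing, and strictly increasing up to index $K_1$.

Let $d_0$ be the concave function on $[\pi_0,\infty)$ that vanishes on $[\pi_{K_1},\infty)$ and whose derivative linearly interpolates the points $(\pi_k,\gamma_k)$, $k\le K_1$. Put $\mu_*=\mu_{K_1}$ and $\varepsilon_j^0=-d_0(q^\top\mu_j)$.

The quantity $g_k^\top(\mu_j-\mu_k)-\varepsilon_k^0+\varepsilon_j^0$ is the gap at $q^\top\mu_j$ between $d_0$ and its tangent at $\pi_k$. This gap increases on either side of $\pi_k$, so it is at least
$$\sigma=\min_{k<K_1}\tfrac12(\gamma_k-\gamma_{k+1})(\pi_{k+1}-\pi_k)>0.\qquad∎$$

### 4.4 The lower bound

**Theorem 2.** Let Assumptions 1 and 2 hold, let $G<\kappa/2$, and let $a$ satisfy (10) for some $a'$. There are constants $c,C>0$, depending only on $\varphi$, $G$, $a$ and the parameter sequences, with the following property.

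Whenever $T\ge C$ and $CT\le m\le e^{cT}$, there is a linear program over a simplex, with $mr$ constraints and an optimal multiplier $\lambda^*$, such that (2) started at $\lambda_0=(a,\dots,a)$ satisfies
$$D_h(\lambda^*,\lambda_0)\le C,\qquad d(\lambda^*)-d(\lambda_T)\ge c\,m\,\frac{\theta_{T-1}^2}{\eta_{T-1}}.$$

*Proof.* Let $B$ bound all the numbers $|u_i^\top(z_j-z_i)|$. Choose $\rho>1$ and a positive integer $\bar R$ such that
$$\ell B\,(1-\rho^{-\ell}+1/\bar R)\le1. \tag{15}$$
Choose $K$ so that, for $n\ge K$, cells exist and the error terms in Lemma 4 have absolute value at most $1/\ell$. Put
$$R=\frac{(\rho-1)\,m}{2^{N+1}\rho},\qquad R_n=\bar R+\lfloor R\rho^{\,n-T+1}\rfloor.$$
For each $n\in[K,T-1]$ and each sign vector, take $R_n$ copies of the corresponding cell. This uses at most $2^N\bar RT+m/2$ blocks. For $0\le i<\ell$ we have $R_{n-i}\ge\rho^{-\ell}R_n-1$, and hence
$$\rho^{-\ell}-1/\bar R\le R_{n-i}/R_n\le1. \tag{16}$$
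Assume that $m\le\rho^{T/2}$ and that $T$ is large. Then $R_n=\bar R$ for $n<K+\ell$.

Let $M_{kj}$ be the sum of $g_k^\top(\mu_j-\mu_k)$ over all cells. Suppose $K+\ell\le k<T$ and $j\ne k$. The cells active at step $k$ are those started at $k-i$ with $0\le i<\ell$. Put $\tau=j-k$, or $\tau=-\ell$ if $j=*$. Lemmas 4 and 5, together with (15) and (16), give
$$\begin{aligned}
M_{kj}&\ge2^NR_k\frac{\theta_k}{w_k}\sum_{i=0}^{\ell-1}\frac{R_{k-i}}{R_k}\Big(\mathbb E\big[u_i^\top(z_{i+\tau}-z_i)\big]-\frac1\ell\Big)\\
&\ge2^NR_k\frac{\theta_k}{w_k}\,(3-1-1)=2^NR_k\frac{\theta_k}{w_k}.
\end{aligned}\tag{17}$$
For $k<K+\ell$, only a fixed finite collection of cells can be active, and each has finitely many positions. Thus $M_{kj}\ge-C_1$ for these $k$, with $C_1$ independent of $j$, $m$ and $T$.

Fix a seed from Lemma 6 with $K_1\ge K+\ell$, and add $Q\ge1$ copies of it, where $Q\sigma\ge C_1$. Assume $T>K_1$ and $m\ge2(Q+2^N\bar R)T$. At most $m$ blocks have then been used. Fill the rest with the constant trajectory $g_k=0$, $\mu_k=\mu_*=a$. Define
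$$\varepsilon_k=Q\varepsilon_k^0\quad(k<T-1),\qquad \varepsilon_{T-1}=2^NR_{T-1}\theta_{T-1}/w_{T-1}.$$
Note that $\varepsilon_j\ge Q\varepsilon_j^0$ for every $j$. We verify (12) for $j\ne k$.

- If $k<K+\ell$, the left side is at least $Q(\varepsilon_k^0-\varepsilon_j^0)+Q\sigma-C_1\ge\varepsilon_k-\varepsilon_j$.
- If $K+\ell\le k<T-1$, the cells contribute a nonnegative amount by (17). The seeds contribute at least $Q(\varepsilon_k^0-\varepsilon_j^0)\ge\varepsilon_k-\varepsilon_j$.
- If $k=T-1$, the seeds contribute zero, and the cells contribute at least $\varepsilon_{T-1}$ by (17).

Lemma 3 now supplies the linear program, with $\lambda^*=\mu_*$. Only the $Q$ seed blocks of $\lambda^*$ differ from $a$, so $D_h(\lambda^*,\lambda_0)$ is a constant. Since $R_{T-1}\ge R$,
$$d(\lambda^*)-d(\lambda_T)=\varepsilon_{T-1}\ge\frac{G(\rho-1)}{2\rho}\,m\,\frac{\theta_{T-1}^2}{\eta_{T-1}}.\qquad∎$$

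Let $\mathcal E_T$ be the supremum of $(d(\lambda^*)-d(\lambda_T))/D_h(\lambda^*,\lambda_0)$ over all $m$, all problems and all starting points $\lambda_0\ne\lambda^*$.

**Corollary 1.** Under Assumption 1, use the standard momentum with nondecreasing $\eta_k$ and $\eta_{k+1}/\eta_k\to1$.

(a) If $G\ge\kappa/2$, then $\mathcal E_T\le4G/(\sum_{k<T}\sqrt{\eta_k})^2$ for all $T$.

(b) If $G<\kappa/2$, then $\mathcal E_T\ge e^{c'T}$ for some $c'>0$ and all large $T$.

In particular, $\mathcal E_T\to0$ for some $G$ if and only if the kernel has the triangle scaling property with some finite constant.

*Proof.* Part (a) follows from Theorem 1 and (6). For (b), take $m=\lfloor e^{cT}\rfloor$ in Theorem 2, and note that $\eta_{T-1}/\theta_{T-1}^2=S_{T-1}=e^{o(T)}$ by (6). The last statement follows from Lemma 1. ∎

**Discussions.** For constant $\eta_k$, the error in Theorem 2 is at least a constant multiple of $m/T^2$. Acceleration is therefore lost with $O(T)$ constraints, and the error stays bounded away from zero with $O(T^2)$ constraints.

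If $r=1$ and $\inf\varphi''=0$, the theorem applies to every $G$ and every $a$. On the orthant this includes $t\ln t$, $-\ln t$, and $t^p$ for all $p>1$ with $p\ne2$.

**Remark.** For a general kernel, the error can stay large only if $m$ grows. Take $\Omega=\mathbb R$, $\varphi'(t)=t-\frac23\arctan t$ and $G=1$, so that $\kappa=3>2G$. Here $\varphi''\le1$ and
$$D_\varphi(s,t)\ge\tfrac12(s-t)^2-\tfrac{2\pi}3|s-t|\ge\tfrac14(s-t)^2-5.$$
The last term of (7) is then at most $D_h(\lambda,v)+5m$. The induction in Theorem 1 loses at most $5m$ per step and gives
$$d(\lambda^*)-d(\lambda_T)\le\big(D_h(\lambda^*,\lambda_0)+5mT\big)/S_{T-1}.$$
For constant $\eta_k$ and fixed $m$, this tends to zero.

## 5 Divergence on a small linear program

For the KL divergence, two constraints are enough. Let $\varphi(t)=t\ln t$, let $\mathcal X$ be the unit simplex of $\mathbb R^4$ with vertices $e_1,\dots,e_4$, and consider
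$$\min_{x\in\mathcal X}\ -4000\,x^{(3)}\quad\text{s.t.}\quad Ax\le0,\qquad A=\begin{pmatrix}-1&6&1&-1/8\\ 6&-1&0&-1/8\end{pmatrix}. \tag{18}$$
The vertex $e_4$ satisfies both constraints strictly. The unique primal and dual solutions are $x^*=(1,0,7,48)/56$ and $\lambda^*=(3500,500)$, with optimal value $-500$.

Coordinatewise, the updates in (2) read
$$\lambda_{k+1}=y_k\exp(\eta_kAx_{k+1}),\qquad v_{k+1}=v_k\exp(w_kAx_{k+1}).$$
To identify $x_{k+1}$, it suffices to try a vertex, compute $\lambda_{k+1}$ from it, and check that this vertex is the unique minimizer of $L(\cdot,\lambda_{k+1})$. The values of $L(\cdot,\lambda)$ at the four vertices are
$$6\lambda^{(2)}-\lambda^{(1)},\qquad 6\lambda^{(1)}-\lambda^{(2)},\qquad \lambda^{(1)}-4000,\qquad -(\lambda^{(1)}+\lambda^{(2)})/8.$$
Comparing them gives two criteria for $\lambda>0$, where $\{i,j\}=\{1,2\}$:
$$2\lambda^{(1)}+\lambda^{(2)}<4000\ \Longrightarrow\ e_3\text{ is the unique minimizer}, \tag{19}$$
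$$\lambda^{(i)}>7\max\{\lambda^{(j)},4000\}\ \Longrightarrow\ e_i\text{ is the unique minimizer}. \tag{20}$$
The next lemma describes a regime in which the two multipliers overtake each other at every step.

**Lemma 7.** Let $K\ge1$ and $\{i,j\}=\{1,2\}$. Define
$$P_{K-1}=\ln v_K^{(j)}+w_{K-1},\qquad P_K=\ln v_K^{(i)},\qquad P_{k+1}=P_{k-1}-w_{k-1}+6w_k\quad(k\ge K),$$
and put $J_k=P_k-P_{k-1}$ and $E_k=\exp(P_{k-1}-\eta_{k-1})$. Suppose that $w_k\ge\eta_k$ for $k\ge K-1$, that $\max\{\lambda_K^{(1)},\lambda_K^{(2)},4000\}\le E_K$, and that
$$J_k>7\eta_k-\eta_{k-1}+\ln(7/\theta_k)\qquad\text{for all }k\ge K. \tag{21}$$
Then $x_{K+1},x_{K+2},\dots$ equal $e_i,e_j,e_i,\dots$, and $\|\lambda_{k+1}\|_\infty\ge\theta_kE_{k+1}$ for $k\ge K$.

*Proof.* Condition (21) is equivalent to $\theta_kE_{k+1}>7e^{6\eta_k}E_k$. We maintain the following statement, in which $i$ and $j$ are exchanged after each step:
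$$v_k^{(i)}=e^{P_k},\qquad v_k^{(j)}=e^{P_{k-1}-w_{k-1}},\qquad \max\{\lambda_k^{(1)},\lambda_k^{(2)},4000\}\le E_k.$$
It holds at $K$. If it holds at $k$, then $\theta_ke^{P_k}\le y_k^{(i)}\le e^{P_k}$ and $y_k^{(j)}\le E_k$. Trying $x_{k+1}=e_i$ gives
$$\theta_kE_{k+1}\le\lambda_{k+1}^{(i)}\le E_{k+1},\qquad \lambda_{k+1}^{(j)}\le e^{6\eta_k}E_k.$$
So (20) confirms this vertex, and both multipliers are at most $E_{k+1}$. Finally, $v_{k+1}^{(j)}=e^{P_{k+1}}$ and $v_{k+1}^{(i)}=e^{P_k-w_k}$, as required. ∎

With $\delta_k=w_k-w_{k-1}$, the recursion for $P_k$ gives
$$J_{k+1}+J_k=6w_k-w_{k-1},\qquad J_{k+2}-J_k=6\delta_{k+1}-\delta_k. \tag{22}$$

**Theorem 3.** Apply acc-BALM with the KL divergence and the standard momentum to (18). Say that a run *fails* if its primal iterates eventually alternate between $e_1$ and $e_2$, and
$$\tilde x_T\to\tfrac12(e_1+e_2),\qquad A\tilde x_T\to(\tfrac52,\tfrac52),\qquad d(\lambda_T)\le-\exp(2S_{T-1}/G)\ \text{ for all large }T.$$

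(a) The run with $G=1$, $\eta_k=1$ and $\lambda_0=(1,1)$ fails.

(b) For every $G>0$ and every schedule $\eta_k=\eta(k+1)^p$ with $\eta>0$ and $p\ge0$, the run fails for all $\lambda_0$ in a nonempty open set.

*Proof.* We first record some asymptotics for these schedules. By (3), $Gw_k=\sqrt{\eta_kS_k}$ and
$$\sqrt{S_k}-\sqrt{S_{k-1}}=\frac{\sqrt{\eta_k}}{1+\sqrt{1-\theta_k}}\sim\frac{\sqrt{\eta_k}}2.$$
It follows that
$$\theta_k\sim\frac{p+2}k,\qquad w_k\sim\frac{\eta\,k^{p+1}}{G(p+2)},\qquad \delta_k\sim\frac{\eta\,(p+1)k^p}{G(p+2)}. \tag{23}$$

Suppose Lemma 7 applies. The weights $w_k$ increase and $w_k/\sum_{j\le k}w_j=\theta_k\to0$, so alternation gives $\tilde x_T\to(e_1+e_2)/2$. Since $\ln v_T=\ln\lambda_0+(S_{T-1}/G)A\tilde x_T$, the lemma and (23) yield
$$\ln\|\lambda_T\|_\infty\ge(\tfrac52-o(1))\,S_{T-1}/G.$$
The bound on $d$ follows from $d(\lambda)\le L(e_4,\lambda)\le-\|\lambda\|_\infty/8$. It remains to verify the hypotheses of Lemma 7.

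(a) Here $w_k=1/\theta_k$, $w_0=1$ and $w_{k+1}=\frac12\big(1+\sqrt{1+4w_k^2}\big)$. Trying $x_1=\dots=x_5=e_3$ leaves the second coordinates equal to $1$ and gives the following rounded values.

| $k$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $w_k$ | 1.618 | 2.194 | 2.750 | 3.295 | 3.833 |
| $\ln v_k^{(1)}$ | 1 | 2.618 | 4.812 | 7.561 | 10.856 |
| $\lambda_k^{(1)}$ | 2.718 | 7.389 | 27.92 | 169.8 | 1907.5 |

Criterion (19) confirms these five steps. Trying $x_6=e_1$ gives $\lambda_6\approx(5496,\,403.4)$. The four vertex values are then approximately $-3076$, $32574$, $1496$ and $-737$, which confirms $x_6=e_1$.

Take $K=6$ and $i=2$ in Lemma 7. We have $w_6\approx4.365$ and $w_7\approx4.894$, so
$$P_5\approx10.856,\qquad P_6\approx22.996,\qquad P_7\approx33.214,\qquad E_6>19000.$$
Condition (21) reads $J_k>6+\ln(7w_k)$. For $k=6,7$ its left side exceeds $10.2$ and its right side is below $9.6$. Since $\delta_k\in[\frac12,1]$, (22) gives $J_{k+2}-J_k\ge2$, whereas $\ln(w_{k+2}/w_k)<1$. Thus (21) holds for all $k\ge6$.

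(b) Let $n$ be large. Take any $\lambda_0$ in the open set defined by
$$|P-w_n/2|<1,\qquad |\ln\lambda_0^{(2)}+3w_n|<1,\qquad\text{where } P=\ln\lambda_0^{(1)}+\sum\nolimits_{k<n}w_k.$$
Try $x_1=\dots=x_n=e_3$. The second coordinates stay equal to $\lambda_0^{(2)}<1$. The quantity $\max\{\ln\lambda_k^{(1)},\ln v_k^{(1)}\}$ increases by at most $\max\{\eta_k,w_k\}$ at step $k$. It therefore exceeds $\ln v_k^{(1)}$ by at most $B'=\sum_k[\eta_k-w_k]_+<\infty$. For $k<n$ and $n$ large, (23) gives
$$\ln\lambda_{k+1}^{(1)}\le P-w_{n-1}+B'+\eta_n<0.$$
So (19) confirms these steps.

Next try $x_{n+1}=e_1$, and put $E=e^{P-\eta_n}$. For large $n$, (23) gives
$$28000<\theta_nE\le\lambda_{n+1}^{(1)}\le E,\qquad \lambda_{n+1}^{(2)}<1,$$
and (20) confirms this step.

Take $K=n+1$ and $i=2$ in Lemma 7, so that $P_n=P$ and $E_K=E$. Then $|J_{n+1}-\frac52w_n|<2$, and (22) gives $J_{n+2}\ge\frac52w_{n+1}-2$. For large $k$ we have $4\delta_{k+1}\ge3\delta_k$, and hence
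$$J_{k+2}-J_k\ge2(w_{k+1}-w_{k-1}).$$
If $n$ is large, it follows that $J_k\ge2w_{k-1}$ for all $k\ge K$. By (23), this implies (21), and also $w_k\ge\eta_k$ for $k\ge n$. ∎

**Remark.** A smaller acceleration exponent does not repair the example. Run (2) with $\eta_k=1$, $\theta_k=\gamma/(k+\gamma)$ and the weights $w_k=\theta_k^{1-\gamma}/G$, where $\gamma>1$. The verification in (b) uses only that $w_k$ increases and that
$$w_{k+1}/w_k\to1,\qquad \delta_{k+1}/\delta_k\to1,\qquad \eta_k+\ln(1/\theta_k)=o(w_k).$$
All of these still hold. So from an open set of starting points the iterates again alternate and $d(\lambda_T)\to-\infty$.

## 6 Conclusions

For the kernels of Assumption 1 and nondecreasing proximal parameters with $\eta_{k+1}/\eta_k\to1$, acc-BALM has a dimension-free guarantee exactly when $G$ is at least half the triangle scaling constant. In that range it attains the accelerated primal and dual rates. Below it, the worst-case dual error grows exponentially. With the KL divergence and polynomial schedules, no constant $G$ is safe even on one small linear program.

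These results concern the scheme (2). They do not exclude versions that restart or adjust $G$ from the observed iterates. It remains open which kernels with $\kappa>2G$ admit a divergent example in fixed dimension.
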